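# Limits of small-assortment identification in Markov chain choice models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Hsu showed that a Markov chain choice model can be identified from assortments of sizes two and three. This work shows that, in the worst case, nothing of the kind holds for two customer segments. For every nonempty assortment, we construct two mixtures of two Markov chain choice models whose choice probabilities differ on that assortment and on no other. The mixing weight may be prescribed, and the chains have full support. Hence a fixed family of assortments that exactly determines the choice probabilities of every such mixture on $n$ products must contain all $2^n-1$ nonempty assortments, although the mixtures have only $O(n^2)$ parameters.

The same construction gives a sharp result for a single full-support chain. If sales of $m\le n-2$ products go unrecorded, then assortments of size up to $m+2$ determine the sales of the other products, and those of size up to $m+1$ need not.

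## 1 Introduction

A seller can test only a few of the assortments it might offer, and it relies on a choice model to predict sales on the rest. How well this works depends on which choice probabilities determine which others. Display space is often limited, so it matters in particular whether small assortments determine large ones.

The Markov chain choice model (MCCM) of Blanchet, Gallego, and Goyal (2016) behaves very well in this respect. A customer in this model walks randomly among the products until she finds one on offer or gives up. Blanchet et al. recover the parameters from the full assortment and those that omit one product. Gupta and Hsu (2017) recover them from $O(n^2)$ assortments of sizes two and three, where $n$ is the number of products. Later work treats online learning under display constraints (Li et al., 2025), experimental design (Yu, Ma, and Zhao, 2026), and panel data (Akcay, Berbeglia, and Lin, 2026).

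The theorem of Gupta and Hsu assumes that all customers follow the same chain and that every purchase is recorded. There is reason to hope that the first assumption can be relaxed. The multinomial logit model is a special MCCM, and equal-weight mixtures of two logits are also identified from assortments of sizes two and three (Chierichetti, Kumar, and Tomkins, 2018a). Tang (2020) studies unequal weights.

Strong lower bounds are known for unrestricted random utility models. Exact reconstruction takes exponentially many assortments (Chierichetti, Kumar, and Tomkins, 2018b), and constant accuracy takes assortments of size about $\sqrt n$ (Chierichetti et al., 2024). That class has exponential dimension, however, whereas a mixture of two MCCMs has $O(n^2)$ parameters. We know of no earlier lower bound on assortment size that grows with $n$ for a fixed number of full-support chains.

In this paper, we show that for mixtures of two MCCMs, *no assortment can be left out*. The choice probabilities on any given assortment may be left undetermined by those on all the others together. The failure concerns observable probabilities, so it is not caused by redundant parameters. We also find the exact assortment size needed for a single chain when some sales go unrecorded. Finally, we show that the result for mixtures depends on cycles: it has no analogue for a bounded number of acyclic chains.

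## 2 Model and notation

The products are $\mathcal N=\{1,\dots,n\}$, and $0$ denotes the "no purchase" option. An assortment is a nonempty set $S\subseteq\mathcal N$.

An MCCM has an initial distribution $\lambda$ and a transition matrix $\rho$ on $\mathcal N\cup\{0\}$, with $\rho_{00}=1$ and $\rho_{ii}=0$ for $i\in\mathcal N$. Let $\tilde\rho$ be the restriction of $\rho$ to $\mathcal N\times\mathcal N$. The choice probability $\pi(j,S)$ is the probability that $j$ is the first state of $S\cup\{0\}$ that the chain visits.

We call the model *positive* if $\lambda_j>0$ for all $j$, and $\rho_{ij}>0$ for all $i\in\mathcal N$ and $j\ne i$, including $j=0$. It is *positive without the "no purchase" option* if instead $\lambda_0=0$ and $\rho_{i0}=0$ for $i\in\mathcal N$, with the other inequalities unchanged. These are the full-support models of the abstract. They satisfy the irreducibility assumption of Gupta and Hsu.

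For $\omega\in(0,1)$, an *$\omega$-mixture* of two MCCMs has choice probabilities
$$P(j,S)=\omega\,\pi_1(j,S)+(1-\omega)\,\pi_2(j,S).$$
Two models *agree on $S$* if they assign the same probability to each outcome in $S\cup\{0\}$.

We write $x_S$ for a subvector, $T_S$ for a principal submatrix, and $T_S^{-1}$ for the inverse of $T_S$. The all-ones vector is $\mathbf 1$. An empty determinant equals $1$.

## 3 Main results

Our first theorem concerns two customer segments.

**Theorem 1.** *Fix $\omega\in(0,1)$.*

*(a) For every assortment $S^\star$, there are two $\omega$-mixtures of positive MCCMs that disagree on $S^\star$ and agree on every other assortment.*

*(b) If $n\ge3$ and $|S^\star|\ge2$, the same holds for MCCMs that are positive without the "no purchase" option.*

*(c) For all $1\le r<n$, there are two $\omega$-mixtures of positive MCCMs that agree on all assortments of size at most $r$, while some choice probability on an assortment of size $r+1$ differs by at least*
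$$\omega(1-\omega)\,\bigl(10(r+1)\bigr)^{-3(r+3)}.$$

By part (a), the only fixed family that determines the choice probabilities of all such mixtures consists of all $2^n-1$ assortments. Taking $S^\star=\mathcal N$ shows that even an adaptive procedure with exact data must sometimes offer all $n$ products. Part (b) excludes singletons because their outcome is then certain. The bound in part (c) does not depend on $n$.

Next, consider a single chain and a set $C$ of products whose sales are not recorded, such as those of a competitor. The analyst knows what is offered, but cannot tell a purchase in $C$ from no purchase. The *recorded probabilities* on $S$ are the numbers $\pi(j,S)$ with $j\in S\setminus C$. We call a family of assortments *sufficient* if any two positive MCCMs with the same recorded probabilities on the family have the same recorded probabilities on every assortment.

**Theorem 2.** *Let $|C|=m\le n-2$.*

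*(a) The $2^m\binom{n-m+1}{2}$ assortments with one or two products outside $C$ form a sufficient family. Each has size at most $m+2$.*

*(b) The family of all assortments of size at most $m+1$ is not sufficient.*

*(c) Every sufficient family has at least $2^m$ members.*

Call an MCCM *acyclic* if the positive entries of $\tilde\rho$ form a directed graph without cycles. Mixtures of a bounded number of such chains cannot give an example like that of Theorem 1 for large $n$.

**Theorem 3.** *If two mixtures, each of at most $\ell$ acyclic MCCMs with arbitrary weights, agree on all assortments of size at most $8\ell^2$, then they agree on every assortment.*

All of our examples come from the following family of models. Taking $T=I$ and $x=d=\mathbf 1$ in it gives a multinomial logit model with weights $y$.

**Lemma 1.** *Let $K\subseteq\mathcal N$ have size $k\ge1$, and let $\theta=1/(200k^2)$. Put $w_j=1$ for $j\in K$ and $w_j=1/n$ otherwise. Suppose that the matrix $T$ and the vectors $x,y,d$ differ from $I,\mathbf 1,w,\mathbf 1$, respectively, by at most $\theta$ in each entry, and only in entries whose indices all lie in $K$. Then there is a positive MCCM with*
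$$\pi(j,S)=d_j\,\frac{(y_S^\top T_S^{-1})_j}{1+y_S^\top T_S^{-1}x_S}\qquad\text{for all assortments $S$ and all } j\in S. \tag{1}$$

*Proof.* By the Neumann series, $T^{-1}-I$ is supported on $K\times K$, and its absolute row and column sums are at most $2k\theta$. Define
$$\alpha=T^{-1}x,\qquad \beta^\top=y^\top T^{-1},\qquad \Delta=1+\beta^\top x.$$
For $i\in K$, both $\alpha_i$ and $\beta_i$ lie in $[1/2,3/2]$. For $i\notin K$, we have $\alpha_i=1$ and $\beta_i=1/n$. Hence $\|\beta\|_1\le5k/2$ and $\|\beta\|_1/2\le\Delta\le4k$. The same estimates show that every $T_S$ is invertible and that $y_S^\top T_S^{-1}$ is positive, so the denominator in (1) is positive.

Let $G=T+xy^\top$. The Sherman–Morrison formula gives
$$A:=G^{-1}=T^{-1}-\alpha\beta^\top/\Delta,\qquad Ax=\alpha/\Delta,\qquad y^\top A=\beta^\top/\Delta.$$
We need three inequalities.

1. $A_{ij}<0$ for $i\ne j$. If $i,j\in K$, then $A_{ij}\le2k\theta-1/(16k)<0$. Otherwise $A_{ij}=-\alpha_i\beta_j/\Delta$.
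2. $Ad$ is positive. The absolute row sums of $A$ are at most $5$, and $\|d-x\|_\infty\le2\theta$, so $(Ad)_i\ge1/(8k)-10\theta>0$. With the first inequality, this also gives $A_{ii}>0$.
3. $\beta^\top d<\Delta$. Indeed, $\beta^\top d\le\Delta-1+5k\theta$.

Therefore
$$\lambda_j=\frac{\beta_jd_j}{\Delta},\qquad \rho_{ij}=-\frac{A_{ij}d_j}{A_{ii}d_i}\quad(i\ne j),$$
with the remaining probability assigned to state $0$, define a positive MCCM. Write $D=\operatorname{diag}(d)$. Then $\lambda_{\mathcal N}^\top=y^\top AD$ and $I-\tilde\rho=LAD$ for a diagonal matrix $L$.

Fix $S$. Let $u_i$ be the expected number of visits to a product $i\notin S$ before absorption, and put $u_i=0$ for $i\in S$. Let $f_j=\pi(j,S)$ for $j\in S$, and $f_j=0$ for the other products. Counting arrivals at each product gives
$$f^\top=\lambda_{\mathcal N}^\top-u^\top(I-\tilde\rho)=(y-Lu)^\top AD.$$
Multiply on the right by $D^{-1}G$ and keep the coordinates in $S$. This yields $f_S^\top D_S^{-1}G_S=y_S^\top$. Applying the Sherman–Morrison formula to $G_S=T_S+x_Sy_S^\top$ gives (1). ∎

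## 4 Proof of Theorem 1

### 4.1 Proof strategy

In (1), changing $d_t$ rescales the sales of product $t$ and leaves the sales of every other product unchanged. Suppose two chains give $t$ the same sales on every assortment except $S^\star$. We can raise $d_t$ in one chain and lower it in the other, so that the changes cancel in the mixture everywhere except on $S^\star$.

To find two such chains, we use a symmetric block in $T$. Exchanging $x$ and $y$ on that block, which is a form of time reversal, preserves the block's contribution to the denominator of (1). The exchange then affects product $t$ only through one Schur complement. We first construct a symmetric matrix for which this Schur complement vanishes on all subsets but one.

### 4.2 A matrix that singles out one subset

Let $C=\{1,\dots,m\}$ with $m\ge0$, and fix $V^\star\subseteq C$. From here through Section 5, put
$$k=m+1,\qquad\theta=\frac1{200k^2},\qquad\varepsilon=\frac{\theta}{4k}=\frac1{800k^3}.$$
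Define a symmetric matrix $\Gamma$ on the positions $0,1,\dots,m+1$ by setting, for $i\le j$,
$$\Gamma_{ij}=\begin{cases}\varepsilon^{\,j-i}&\text{if no element of $V^\star$ lies strictly between $i$ and $j$},\\0&\text{otherwise.}\end{cases}$$
Position $0$ is auxiliary and is unrelated to the "no purchase" option. The matrix has unit diagonal and is strictly diagonally dominant, so it is positive definite. Let
$$p=(\Gamma_{0,i})_{i\in C},\qquad q=(\Gamma_{i,m+1})_{i\in C},\qquad c=\Gamma_{0,m+1}.$$
For $V\subseteq C$, define the symmetric bilinear form $\langle f,g\rangle_V=f_V^\top\Gamma_V^{-1}g_V$, which is zero when $V=\emptyset$. Let
$$\delta_V=c-\langle p,q\rangle_V.$$

If $\Gamma$ is read as a Gaussian covariance matrix, then $\delta_V$ is the covariance of the two end variables given the variables in $V$. The next lemma is an instance of the d-separation pattern familiar from graphical models (Pearl, 1988), with $V^\star$ as the set of colliders on a path. We prove it directly.

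**Lemma 2.** *If $V\ne V^\star$, then $\delta_V=0$. Moreover, $|\delta_{V^\star}|\ge\varepsilon^k$.*

*Proof.* Write $V=\{i_1<\dots<i_h\}$, and put $i_0=0$ and $i_{h+1}=m+1$. Let $M$ be the submatrix of $\Gamma$ with rows $i_0,\dots,i_h$ and columns $i_1,\dots,i_{h+1}$. By the Schur complement formula,
$$|\det M|=|\delta_V|\det\Gamma_V.$$

Suppose that some $v\in V^\star$ is not in $V$, say $i_s<v<i_{s+1}$. Then $\Gamma_{ij}=0$ whenever $i<v<j$. The $s+1$ rows $i_0,\dots,i_s$ of $M$ are thus supported on the $s$ columns $i_1,\dots,i_s$, and $\det M=0$.

Suppose that some $i_s\in V$ is not in $V^\star$. Then $\Gamma_{ij}=\Gamma_{i,i_s}\Gamma_{i_s,j}$ whenever $i\le i_s\le j$. So the block with rows $i_0,\dots,i_s$ and columns $i_s,\dots,i_{h+1}$ has rank one. There are only $s-1$ other columns. These $s+1$ rows of $M$ therefore have rank at most $s$, and again $\det M=0$.

If $V=V^\star$, then $M$ is lower triangular with diagonal entries $\varepsilon^{\,i_{s+1}-i_s}$ for $0\le s\le h$. So $\det M=\varepsilon^{m+1}$. Hadamard's inequality gives $\det\Gamma_V\le1$, which proves the lower bound. ∎

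We also use the quantities
$$a_V=1+\langle\mathbf 1,\mathbf 1\rangle_V-\langle p,p\rangle_V,\qquad b_V=1-\langle\mathbf 1,q\rangle_V,\qquad e_V=\langle q,q\rangle_V.$$
The absolute row sums of $\Gamma_V^{-1}$ are at most $2$, so $|\langle f,g\rangle_V|\le2m\|f\|_\infty\|g\|_\infty$. The number $c$ and the entries of $p$ and $q$ lie in $[0,\varepsilon]$. Together with positive definiteness, these facts give
$$\tfrac12\le a_V\le2k,\qquad0.99\le b_V\pm\delta_V\le1.01,\qquad0\le a_Ve_V\le0.01. \tag{2}$$

### 4.3 A pair of chains

Assume $m<n$. Let $t=m+1$ and $R=\mathcal N\setminus(C\cup\{t\})$. Fix $\kappa\in[-4k,0]$. The proof of Theorem 1 uses only $\kappa=0$, and another value is needed in Section 5.

For each sign $\sigma\in\{+1,-1\}$, define the following in blocks indexed by $C$, $\{t\}$, and $R$:
$$T=\begin{pmatrix}\Gamma_C&q&0\\ \kappa q^\top&1&0\\0&0&I\end{pmatrix},\qquad x^\sigma=\begin{pmatrix}\mathbf 1-\sigma p\\1-\sigma\kappa c\\\mathbf 1\end{pmatrix},\qquad y^\sigma=\begin{pmatrix}\mathbf 1+\sigma p\\1+\sigma c\\\mathbf 1/n\end{pmatrix}.$$
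Since $4k\varepsilon=\theta$, Lemma 1 applies with $K=C\cup\{t\}$ and $d=\mathbf 1$. Let $\pi^\sigma$ denote the resulting choice probabilities.

**Lemma 3.** *Let $S$ be an assortment and $V=S\cap C$. Define*
$$z_V^\sigma=\frac{b_V+\sigma\delta_V}{1-\kappa e_V},\qquad \Delta_S^\sigma=a_V+\frac{|S\cap R|}{n}+\mathbb 1\{t\in S\}\,z_V^\sigma\bigl(1-\kappa(1-b_V)-\sigma\kappa\delta_V\bigr).$$
*Then $\pi^\sigma(t,S)=z_V^\sigma/\Delta_S^\sigma$ if $t\in S$, and $\pi^\sigma(j,S)=1/(n\Delta_S^\sigma)$ if $j\in S\cap R$. In particular, if $S\cap C\ne V^\star$, then $\pi^+(j,S)=\pi^-(j,S)$ for all $j\in S\setminus C$.*

*Proof.* We drop the superscript on $x$ and $y$, and let $z^\top=y_S^\top T_S^{-1}$. For $j\in S\cap R$, we have $z_j=1/n$ and $x_j=1$. By symmetry of the bilinear form,
$$1+\langle y,x\rangle_V=1+\langle\mathbf 1+\sigma p,\mathbf 1-\sigma p\rangle_V=a_V.$$
This settles the case $t\notin S$.

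If $t\in S$, the equations for $z$ are
$$z_V=\Gamma_V^{-1}(y_V-\kappa z_tq_V),\qquad z_V^\top q_V+z_t=y_t.$$
They give $(1-\kappa e_V)z_t=y_t-\langle y,q\rangle_V=b_V+\sigma\delta_V$, so $z_t=z_V^\sigma$. They also give
$$1+z^\top x_S=a_V+\frac{|S\cap R|}{n}+z_t\bigl(x_t-\kappa\langle q,x\rangle_V\bigr).$$
Here $x_t-\kappa\langle q,x\rangle_V=1-\kappa(1-b_V)-\sigma\kappa\delta_V$, so the formulas follow from (1). The sign enters them only through $\sigma\delta_V$. The last assertion therefore follows from Lemma 2. ∎

When $\kappa=0$ and $t\in S$, Lemma 3 reads
$$\pi^\sigma(t,S)=\frac{b_V+\sigma\delta_V}{a_V+|S\cap R|/n+b_V+\sigma\delta_V}. \tag{3}$$
Since $a_V>0$, the two signs give different values in (3) if and only if $V=V^\star$.

### 4.4 The case with the "no purchase" option

Take $\kappa=0$, and let $P=\omega\pi^++(1-\omega)\pi^-$. Form a second mixture $P'$ by changing $d_t$ to $1+(1-\omega)\theta$ in the first component and to $1-\omega\theta$ in the second. By Lemma 1, the new components are positive MCCMs.

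For each product $j\in S\setminus\{t\}$, we have $P'(j,S)=P(j,S)$. If $t\in S$, then
$$P'(t,S)-P(t,S)=\omega(1-\omega)\,\theta\,\bigl(\pi^+(t,S)-\pi^-(t,S)\bigr). \tag{4}$$
The probability of no purchase is determined by the purchase probabilities. So $P$ and $P'$ disagree on $S$ exactly when $t\in S$ and $S\cap C=V^\star$.

For part (a), relabel the products so that $n\in S^\star$. Take $m=n-1$ and $V^\star=S^\star\setminus\{n\}$. Then $t=n$ and $R=\emptyset$, so the mixtures disagree only on $S^\star$.

For part (c), take $m=r$ and $V^\star=C$. The mixtures disagree only on supersets of $C\cup\{t\}$, which has size $r+1$. On $S=C\cup\{t\}$, equations (2) and (3) and Lemma 2 give
$$|\pi^+(t,S)-\pi^-(t,S)|=\frac{2a_C|\delta_C|}{(a_C+b_C+\delta_C)(a_C+b_C-\delta_C)}\ge\frac{\varepsilon^k}{16k^2}.$$
Since $\theta/(16k^2)\ge\varepsilon^2$, the difference in (4) has absolute value at least $\omega(1-\omega)\varepsilon^{k+2}$. The stated bound follows from $k=r+1$ and $\varepsilon\ge(10k)^{-3}$.

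### 4.5 The case without the "no purchase" option

The sales of one product can no longer be changed in isolation, so we shift sales between two products. Choose distinct $t,t'\in S^\star$. Relabel so that $C=\mathcal N\setminus\{t,t'\}=\{1,\dots,m\}$, where $m\ge1$. Use the matrix of Section 4.2 with $V^\star=S^\star\cap C$.

We first build two positive MCCMs on the product set $C$, which do have a "no purchase" state. Apply Lemma 1 with $K=C$ and
$$T=\Gamma_C,\qquad d=x=\mathbf 1-(p+\sigma q),\qquad y=\frac{\mathbf 1+(p+\sigma q)}{1+2\sigma c}.$$
The lemma applies because every perturbation is at most $5\varepsilon\le1/(200m^2)$. Let $f^\sigma(V)$ be the probability of no purchase when $V\subseteq C$ is offered, with $f^\sigma(\emptyset)=1$. Summing (1) over $j\in V$ gives
$$f^\sigma(V)=\frac1{1+\langle y,x\rangle_V}=\frac{1+2\sigma c}{a_V-e_V+2\sigma\delta_V}.$$
This formula also holds for $V=\emptyset$. By Lemma 2,
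$$\frac{f^+(V)}{1+2c}=\frac{f^-(V)}{1-2c}\quad\Longleftrightarrow\quad V\ne V^\star. \tag{5}$$

Now replace state $0$ by the pair $\{t,t'\}$, using a parameter $\eta\in(-1/4,1/4)$:

- An initial arrival at $0$, or a transition from $C$ to $0$, goes instead to $t$ with probability $\frac12+\eta$ and to $t'$ with probability $\frac12-\eta$.
- From $t$, the chain moves to $t'$ with probability $(\frac14+\eta)/(\frac12+\eta)$.
- From $t'$, the chain moves to $t$ with probability $(\frac14-\eta)/(\frac12-\eta)$.
- With the remaining probability, it moves from $t$ or $t'$ to a uniformly random product of $C$.

The result is an MCCM on $\mathcal N$ that is positive without the "no purchase" option.

If neither $t$ nor $t'$ is offered, each entry into the pair ends with a uniform return to $C$. If exactly one is offered, each entry ends in its purchase with probability $3/4$, and otherwise with a uniform return to $C$. In both cases the choice probabilities do not depend on $\eta$. If both are offered, the sales of products in $C$ still do not depend on $\eta$, while $t$ and $t'$ are bought with probabilities $(\frac12\pm\eta)f^\sigma(S\cap C)$.

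Let $P$ mix the models with $\sigma=+1$ and $\sigma=-1$, with weights $\omega$ and $1-\omega$, using $\eta=0$ in both. Let $P'$ use instead
$$\eta^+=\frac{1-\omega}{8(1+2c)},\qquad\eta^-=-\frac{\omega}{8(1-2c)}.$$
The mixtures can differ only in the sales of $t$ and $t'$, and only when both are offered. In that case the two differences are opposite, and
$$P'(t,S)-P(t,S)=\frac{\omega(1-\omega)}8\left(\frac{f^+(S\cap C)}{1+2c}-\frac{f^-(S\cap C)}{1-2c}\right).$$
By (5), this is nonzero exactly when $S=S^\star$. This proves part (b) and completes the proof of Theorem 1. ∎

## 5 Proof of Theorem 2

### 5.1 Assortments of size at most $m+2$ suffice

We adapt the conditional choice probabilities of Gupta and Hsu (2017, Lemma 1). Fix $V\subseteq C$. For $i,j\in\mathcal N\setminus C$, let $H_{ij}$ be the probability that the chain started at $i$ reaches $j$ before $V\cup\{0\}$. In particular, $H_{jj}=1$.

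Let $W\subseteq\mathcal N\setminus C$. Conditioning on the first product of $W$ that is visited gives
$$\pi(j,V\cup\{j\})=\sum_{i\in W}\pi(i,V\cup W)\,H_{ij}\qquad(j\in W). \tag{6}$$
Taking $W=\{i,j\}$ with $i\ne j$ yields
$$H_{ij}=\frac{\pi(j,V\cup\{j\})-\pi(j,V\cup\{i,j\})}{\pi(i,V\cup\{i,j\})},$$
where the denominator is at least $\lambda_i>0$. So the recorded probabilities on the family in part (a) determine both $H$ and the left side of (6).

It remains to show that $H_W$ is invertible. Let $B=I-\tilde\rho$. Every principal submatrix of $B$ is strictly diagonally dominant, and hence invertible. The matrix $Z=B_{\mathcal N\setminus V}^{-1}$ counts expected visits before reaching $V\cup\{0\}$, so $H_{ij}=Z_{ij}/Z_{jj}$. By Jacobi's identity for complementary minors,
$$\det Z_W=\frac{\det B_{\mathcal N\setminus(V\cup W)}}{\det B_{\mathcal N\setminus V}}\ne0.$$
Thus (6) determines the recorded probabilities on $V\cup W$, which proves part (a).

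### 5.2 Assortments of size at most $m+1$ do not suffice

Relabel so that $C=\{1,\dots,m\}$, and use the chains of Section 4.3 with $V^\star=C$. Write $a,b,e,\delta$ for $a_C,b_C,e_C,\delta_C$. These numbers do not depend on $\kappa$. Choose
$$\kappa=-\frac{a}{b^2-\delta^2-ae}.$$
By (2), the denominator is at least $0.97$, so $\kappa\in[-4k,0]$.

By Lemma 3, the recorded probabilities of the two chains coincide unless $S$ contains $C\cup\{t\}$. The only such assortment of size at most $m+1$ is $S_0=C\cup\{t\}$. On this assortment,
$$\frac1{\pi^\sigma(t,S_0)}=\frac{a(1-\kappa e)}{b+\sigma\delta}+1-\kappa(1-b)-\sigma\kappa\delta.$$
Our choice of $\kappa$ gives
$$\frac1{\pi^-(t,S_0)}-\frac1{\pi^+(t,S_0)}=\frac{2\delta\,\bigl(a+\kappa(b^2-\delta^2-ae)\bigr)}{b^2-\delta^2}=0.$$
So the recorded probabilities coincide on all assortments of size at most $m+1$.

On the other hand, $z_C^+\ne z_C^-$ because $\delta\ne0$. The positive ratios $z_C^\sigma/\Delta^\sigma_{S_0}$ are equal, so $\Delta^+_{S_0}\ne\Delta^-_{S_0}$. Since $n\ge m+2$, there is a product $j\in R$, and
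$$\pi^\sigma(j,S_0\cup\{j\})=\frac1{n\Delta^\sigma_{S_0}+1}$$
differs between the two chains. This proves part (b).

### 5.3 Total number of assortments required

For any $V^\star\subseteq C$, take the chains of Section 4.3 with $\kappa=0$. By (3), their recorded probabilities differ on $V^\star\cup\{t\}$. By Lemma 3, they coincide whenever $S\cap C\ne V^\star$. A sufficient family must therefore contain an assortment with $S\cap C=V^\star$ for each of the $2^m$ choices of $V^\star$. This proves part (c) and completes the proof of Theorem 2. ∎

## 6 Proof of Theorem 3

We use a standard substitution argument for sums of product functions.

**Lemma 4.** *Suppose that a nonzero multiple of $(-1)^{s_1+\dots+s_h}$ on $\{0,1\}^h$ is a real linear combination of $L$ functions of the form $\prod_if_i(s_i)$, with every $f_i\ge0$. Then $L\ge h+1$.*

*Proof.* The case $h=0$ is clear. For $h\ge1$, pick a term that is not identically zero, and let $f_h$ be its last factor. Apply the map
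$$F\longmapsto f_h(1)F(\,\cdot\,,0)-f_h(0)F(\,\cdot\,,1)$$
to both sides. The chosen term vanishes. Every other term becomes a real multiple of a nonnegative product in $h-1$ variables. Parity becomes parity in $h-1$ variables, multiplied by $f_h(0)+f_h(1)>0$. The claim follows by induction. ∎

Suppose that the mixtures $P$ and $P'$ disagree somewhere, and let $S$ be a smallest assortment on which they do. There is a product $j\in S$ with $\gamma=P(j,S)-P'(j,S)\ne0$. Put $S'=S\setminus\{j\}$.

Run a component chain with nothing offered. For $B\subseteq S'$, let $\nu(B)$ be the probability that it visits $j$ and that $B$ is the set of products of $S'$ visited before $j$. Then
$$\pi(j,S\setminus U)=\sum_{B\subseteq U}\nu(B)\qquad(U\subseteq S').$$
Let $\bar\nu$ be the signed combination of these at most $2\ell$ functions that corresponds to $P-P'$. By minimality of $S$, the sum $\sum_{B\subseteq U}\bar\nu(B)$ equals $\gamma$ for $U=\emptyset$ and equals $0$ otherwise. Möbius inversion, as in Block and Marschak (1960), gives
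$$\bar\nu(B)=(-1)^{|B|}\gamma. \tag{7}$$

For each component, list $S'$ in a topological order, with a start symbol placed first and $j$ placed last. The products of $B$ can be visited only in the listed order. By the Markov property, $\nu(B)$ is a product of nonnegative factors, one for each consecutive pair $(u,v)$ in the sublist formed by the start symbol, $B$, and $j$. The factor is the probability that, from $u$, the next product of $S$ to be visited is $v$.

Join two products of $S'$ by an edge if they are adjacent in any of the full lists. This graph has maximum degree at most $4\ell$, so it has an independent set $J$ with $|J|\ge|S'|/(4\ell+1)$.

Restrict attention to sets $B\supseteq S'\setminus J$. In each list, both neighbors of any $i\in J$ are then always present. So each $\nu(B)$ is a constant times a product of nonnegative functions of the separate indicators $\mathbb 1\{i\in B\}$, for $i\in J$. Equation (7) and Lemma 4 give $|J|\le2\ell-1$. Hence
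$$|S|\le(2\ell-1)(4\ell+1)+1\le8\ell^2,$$
contrary to the assumed agreement. ∎

## 7 Discussion

In the worst case, the economy of small assortments in the MCCM depends on having one segment and complete sales records. A second segment raises the required size from at most three to $n$, and the required number of assortments in a fixed design from $O(n^2)$ to $2^n-1$. For a single positive chain with at least two recorded products, each unrecorded product raises the required size by exactly one.

These results concern exact probabilities and worst-case models. Our examples have full support but satisfy special algebraic relations, so they give no lower bound for generic mixtures. The bounds on assortment size apply to adaptive procedures, while the bounds on the number of assortments are proved only for fixed families.

The discrepancies in our examples are small, and to some extent they must be. The derivation of (7) does not use acyclicity. For $|S|=r+1\ge2$, it shows that $\bar\nu$ equals $|\gamma|$ on $2^{r-1}$ sets, so $|\gamma|\le2^{1-r}$ on a smallest assortment of disagreement. Theorem 1(c) attains $r^{-O(r)}$ for fixed $\omega$. It follows that predicting all choice probabilities to within a small error $\tau$ requires assortments of size
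$$\Omega\!\left(\min\left\{n,\ \frac{\log(1/\tau)}{\log\log(1/\tau)}\right\}\right).$$
We leave open whether some size depending only on $\tau$ always suffices for two segments.
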